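# The Exact Price of Anarchy of Robust Nash-Cournot Games with a Nonnegative Asymmetric Cost Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the worst-case price of anarchy of an $n$-player routing game in which the cost matrix is nonnegative and positive definite and each player guards against Euclidean perturbations of the opponents' flow. The value is an explicit minimum over two scalars. It depends on $n$, on the degree of asymmetry, and on two quantities measured at the system optimum. It sharpens a bound of Han, Lo, Sun and Yang and, unlike that bound, stays bounded as the asymmetry grows. It is best possible for all parameter values if the players may have different sets of links, and for equal demands if all links are common. For common links and unequal demands, we show that the exact value is that of a semidefinite program.

**Key words:** *price of anarchy, robust Nash-Cournot equilibria, asymmetric costs, semidefinite optimization*

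**Mathematics Subject Classification:** *90B18, 90C22, 91A10*

## 1 Introduction

Let $n\ge2$ players send flow over $m$ links. Player $k$ picks a vector $v^k$ from a nonempty compact convex set $X_k\subset R^m_+$. The total flow is $v=\sum_kv^k$, and the vector of unit link costs is $Av$. Write $e$ for the vector of ones and $e_j$ for the $j$th unit vector.

Player $k$ allows for any error in the opponents' flow that is orthogonal to $e$ and has Euclidean norm at most $\rho_k$. The worst-case cost, which the player minimizes, is then [5, Section 3.1]

$$(v^k)^\top Av+\phi_k(v^k),\qquad \phi_k(x)=\rho_k\|\Pi A^\top x\|,\tag{1.1}$$

where $\Pi$ is the orthogonal projection onto $e^\perp$. This notion of robustness goes back to [9].

We speak of a *link game* if

$$X_k=\{x\ge0\mid e^\top x=d_k,\ x_a=0\text{ for }a\notin\mathcal M_k\}$$

for demands $d_k>0$ and sets of links $\mathcal M_k$. It is a *common-link game* if every player may use every link. An equilibrium of the game of Han, Lo, Sun and Yang [5] is an equilibrium of the common-link game with $d_k=e^\top v^k$, after players without flow are deleted.

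Let $(v^{k*})$ be an equilibrium, and let $(\bar v^k)$ be a system optimum, that is, a feasible profile minimizing $v^\top Av$. The *price of anarchy* (PA) is

$$\varrho=Z_u/Z_s,\qquad Z_u=(v^*)^\top Av^*,\qquad Z_s=\bar v^\top A\bar v .$$

Suppose that $A$ is nonnegative and positive definite with degree of asymmetry $c^2$, and that $\bar v^k\le\bar\alpha\bar v$ and $v^{k*}\ge\underline\alpha v^*$ with $\bar\alpha,\underline\alpha\in[0,1]$. Inequality (4.12) of [5], with its robust terms read as in (1.1), says that

$$\varrho\le\bar\alpha+(1-\underline\alpha)c\sqrt\varrho+\Delta,\qquad \Delta=\frac1{Z_s}\sum_k\big(\phi_k(\bar v^k)-\phi_k(v^{k*})\big).\tag{1.2}$$

The main theorem of that paper [5, Theorem 4.3] is deduced from (1.2). It bounds $\varrho$ by

$$\tfrac12\Big(2\bar\alpha+(1-\underline\alpha)^2c^2+(1-\underline\alpha)c\sqrt{(1-\underline\alpha)^2c^2+4\bar\alpha}\Big)\tag{1.3}$$

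plus a multiple of $\Delta$. The quantity (1.3) grows like $c^2$.

For separable costs and complete information, the PA of splittable flow was studied in [1, 8, 16]. In particular, Cominetti, Correa and Stier-Moses [1] obtained the bound $(3n+1)/(2n+2)$ for affine costs, as well as bounds in terms of the Herfindahl index. Asymmetric costs were treated for nonatomic players in [13, 6]. The work closest to ours besides [5] is that of Han, Yang and Yuan [7], who give upper bounds for atomic players with asymmetric costs. We do not compare with their formulas term by term. Our values are exact suprema, so on the classes considered no valid bound in the same parameters is smaller. Other models of worst-case behavior appear in [3, 10, 11].

Under the hypotheses of [5] on $A$, we prove the following.

- The PA is at most an explicit function $\Phi_n$, which is the exact supremum over link games (Theorem 4.1). The underlying inequality implies (1.2). With complete information it gives $\varrho\le4n^2/(n+1)^2$ for every $c$.
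- For common-link games, $\Phi_n$ is exact when the demands are equal. For any given demand shares, the exact value is that of a semidefinite program (Theorem 3.2).
- For common-link games with complete information, the worst case over all $n$ and all demands is $1+\frac43(c^2-1)+o(c^2-1)$ as $c\downarrow1$ (Theorem 4.3).
- With complete information and player-specific strategy sets, $\Phi_n$ also yields the exact PA for costs $Av+b$, $b\ge0$ (Theorem 4.4).

Several ideas are borrowed. Summing the players' variational inequalities is the method of [1, 8, 16]. Building symmetric worst cases from the optimality conditions of a bound follows [12, 15]. The use of a Gram matrix as the unknown is modelled on performance estimation [2].

Section 2 collects the tools. Section 3 contains the semidefinite reformulation, Section 4 the explicit bounds, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Equilibria and Parameters

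Write $A=S+K$ with $S$ symmetric and $K$ skew-symmetric, and put $\|x\|_S^2=x^\top Sx=x^\top Ax$. When $S$ is positive definite, the degree of asymmetry [4] of $A$ is $\|S^{-1/2}AS^{-1/2}\|^2$. Fix $c\ge1$, $\eta\in[1/n,1]$ and $\delta\ge0$.

**Assumption 2.1.**

(a) $A$ is entrywise nonnegative and positive definite, its degree of asymmetry is at most $c^2$, and $Z_s>0$.

(b) The *concentration* $Z_s^{-1}\sum_k\|\bar v^k\|_S^2$ is at most $\eta$.

(c) The *uncertainty premium* $Z_s^{-1}\sum_k\phi_k(\bar v^k)$ is at most $\delta$.

Parts (b) and (c) only name parameters, and neither involves the equilibrium. The concentration is at least $1/n$ by convexity and at most $1$ because $A\ge0$. It is at most $\bar\alpha$ if $\bar v^k\le\bar\alpha\bar v$ for all $k$. Also, $\Delta\le\delta$.

In a common-link game we put $w_k=d_k/\sum_jd_j$. Unless another splitting is specified, we take $\bar v^k=w_k\bar v$. The concentration is then the Herfindahl index $\sum_kw_k^2$.

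The costs (1.1) are continuous and convex in the player's own variable, and the sets $X_k$ are compact and convex. Hence an equilibrium exists [14]. Every equilibrium satisfies

$$(x-v^{k*})^\top(Av^*+A^\top v^{k*})+\phi_k(x)-\phi_k(v^{k*})\ge0\qquad\forall x\in X_k,\ \forall k.\tag{2.1}$$

### 2.2 The Cone of Matrices of Bounded Asymmetry

Put

$$\kappa=\sqrt{c^2-1},\qquad \ell(p,q)=\sqrt{(p+q)^2+\kappa^2(p-q)^2},\qquad J=\begin{pmatrix}1&\kappa\\-\kappa&1\end{pmatrix}.$$

Let $\mathcal C$ be the set of square matrices, of any order, whose symmetric part $S$ and skew part $K$ satisfy

$$S\succeq0,\qquad\begin{pmatrix}\kappa S&K\\K^\top&\kappa S\end{pmatrix}\succeq0 .\tag{2.2}$$

**Lemma 2.2.**

(a) *A positive definite matrix is in $\mathcal C$ if and only if its degree of asymmetry is at most $c^2$.*

(b) *$\mathcal C$ contains the symmetric positive semidefinite matrices. It is closed under sums, under $M\mapsto Z^\top MZ$, and under $M\mapsto M\otimes W$ for symmetric $W\succeq0$.*

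(c) *If $A\in\mathcal C$ is positive definite, then $p\,x^\top Ay+q\,y^\top Ax\le\ell(p,q)\|x\|_S\|y\|_S$ for all $x,y$ and all real $p,q$.*

(d) *For all real $p,q,\lambda$,*

$$\Gamma(p,q;\lambda):=\begin{pmatrix}\lambda^2\ell(p,q)^2&\lambda\big(p+q+\kappa^2(p-q)\big)\\ \lambda\big(p+q-\kappa^2(p-q)\big)&1\end{pmatrix}\in\mathcal C .$$

*Proof.* For positive definite $S$, let $\tilde K=S^{-1/2}KS^{-1/2}$. Since $\tilde K$ is skew,

$$\|\beta y+\gamma\tilde Ky\|^2=\beta^2\|y\|^2+\gamma^2\|\tilde Ky\|^2 .$$

Taking $\beta=\gamma=1$ shows that the degree of asymmetry is $1+\|\tilde K\|^2$, while (2.2) says that $\|\tilde K\|\le\kappa$. This proves (a). Taking $\beta=p+q$ and $\gamma=p-q$ and applying the Cauchy-Schwarz inequality proves (c).

The first three claims of (b) are immediate from (2.2). The last follows by writing $W$ as a sum of matrices $ww^\top$ and using $M\otimes ww^\top=(I\otimes w)M(I\otimes w)^\top$.

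Finally, $J\in\mathcal C$ and $\Gamma=Z^\top JZ$, where $Z$ has the columns $\lambda(p+q,\kappa(q-p))^\top$ and $(1,0)^\top$. □

## 3 The Semidefinite Reformulation of the Worst Case

### 3.1 From Matrices to Games

All our lower bounds start from a possibly singular matrix and a linear substitute for the functions $\phi_k$. The next lemma turns such data into games with the costs (1.1).

**Lemma 3.1.** *Let $X_1,\dots,X_n$ be the strategy sets of a link game on $m$ links. Let $M\in\mathcal C$ be nonnegative, $h\in R^m_+$ and $r\in R^n_+$, and suppose that $\delta>0$ or $r=0$. Let $(y^k)$ and $(\bar y^k)$ be feasible profiles, with sums $y$ and $\bar y$, such that for all $k$ and all $x\in X_k$,*

(i) $(x-y^k)^\top(My+M^\top y^k+r_kh)\ge0$;

(ii) $(x-\bar y^k)^\top(M+M^\top)\bar y\ge0$;

(iii) $\bar y^\top M\bar y=1$ *and* $\sum_jr_jh^\top\bar y^j\le\delta$.

*Add one link, open to all players. For small $\varepsilon>0$ there are games on the $m+1$ links, with radii proportional to $r$, in which $(\bar y^k)$ is a system optimum and Assumption 2.1(a),(c) holds. As $\varepsilon\to0$, the radii tend to $0$, the concentration tends to $\sum_k(\bar y^k)^\top M\bar y^k$, and $\varrho\to y^\top My$.*

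*Proof.* Let $d=e^\top\bar y$, and let $f$ be the indicator vector of the links with $\bar y_a=0$. Let $D$ be diagonal, with $D_{aa}=1/\bar y_a$ if $\bar y_a>0$ and $D_{aa}=1$ otherwise. The matrix

$$E=D+d^{-1}(e+f)(e+f)^\top$$

is nonnegative, symmetric and positive definite, and $E\bar y=2e$. Set $N=\varepsilon^{-2}$, $g=h+\varepsilon e$ and

$$A=\begin{pmatrix}M&0\\0&0\end{pmatrix}+\begin{pmatrix}\varepsilon E&Ng\\Ng^\top&N^3\end{pmatrix}.$$

The second summand is positive definite once $\varepsilon\,g^\top E^{-1}g<1$. By Lemma 2.2, Assumption 2.1(a) then holds. We extend vectors on the old links by a zero.

The gradient of the total cost at $\bar y$ is

$$(A+A^\top)\bar y=\big((M+M^\top)\bar y+4\varepsilon e,\ 2Ng^\top\bar y\big).$$

Its last entry is at least $2d/\varepsilon$, and the other entries are bounded. By (ii) and convexity, $(\bar y^k)$ is a system optimum for small $\varepsilon$. Thus $Z_s\to1$, and the concentration has the stated limit.

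Put $\rho_k=\lambda r_k/(N\|\Pi e_{m+1}\|)$, where $\lambda\to1$ will be chosen shortly. For bounded $x=(x',x_{m+1})\ge0$ we have

$$A^\top x=(Ng^\top x'+N^3x_{m+1})e_{m+1}+Nx_{m+1}(g,0)+O(1).$$

The term $N^3x_{m+1}$ dominates $Nx_{m+1}\|g\|$. Hence, uniformly in $x$,

$$\phi_k(x)\ge r_kh^\top x'-o(1),\qquad\text{and}\qquad\phi_k(x)=r_kh^\top x'+o(1)\ \text{ if }x_{m+1}=0.\tag{3.1}$$

By (iii), the premium $\delta_\varepsilon$ obtained with $\lambda=1$ has a limit at most $\delta$. Take $\lambda=\delta/\delta_\varepsilon$ if $\delta_\varepsilon>\delta$, and $\lambda=1$ otherwise. Then Assumption 2.1(c) holds, and $\lambda\to1$ because $\delta>0$ or $r=0$.

Now let $\pi_k=\big(My+M^\top y^k+r_kh,\ Ng^\top(y+y^k)\big)$. For small $\varepsilon$ its last entry is its largest. So (i) gives $(x-y^k)^\top\pi_k\ge0$ on the whole enlarged strategy set. By (3.1), uniformly on that set,

$$(x-y^k)^\top(Ay+A^\top y^k)+\phi_k(x)-\phi_k(y^k)\ge-o(1).$$

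Take $x=v^{k*}$ here, add (2.1) with $x=y^k$, and sum over $k$. The result is

$$\|v^*-y\|_S^2+\sum_k\|v^{k*}-y^k\|_S^2\le o(1).\tag{3.2}$$

Since $\|y\|_S^2\to y^\top My$, the triangle inequality gives $Z_u\to y^\top My$. □

### 3.2 Common Links with Arbitrary Demands

**Theorem 3.2.** *Fix positive shares $w_1,\dots,w_n$ with sum $1$ and a vector $r\in R^n_+$, and suppose that $\delta>0$ or $r=0$. Consider all common-link games with these shares and with radii proportional to $r$ that satisfy Assumption 2.1(a),(c). The supremum of $\varrho$ over these games is the value of the following semidefinite program, in which $M$ and $h$ are indexed by $0,\dots,n$:*

$$\begin{array}{ll}\sup&\displaystyle\sum_{k,l=1}^nw_kw_lM_{kl}\\[2mm]
\text{s.t.}&\displaystyle\sum_{l=1}^nw_l(M_{jl}-M_{kl})+w_k(M_{kj}-M_{kk})+r_k(h_j-h_k)\ge0\quad(k\ge1,\ j\ge0),\\[2mm]
&M_{00}=1,\qquad M_{0j}+M_{j0}\ge2\quad(j\ge1),\qquad h_0\sum_kw_kr_k\le\delta,\\[1mm]
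&M\in\mathcal C,\qquad M\ge0,\qquad h\ge0 .\end{array}\tag{3.3}$$

*The supremum is approached with $n+2$ links.*

*Proof.* Take such a game, with $\rho_k=\lambda r_k$. Put $x_0=\bar v$ and $x_k=v^{k*}/w_k$, and define

$$M_{ij}=x_i^\top Ax_j/Z_s,\qquad h_j=\lambda\|\Pi A^\top x_j\|/Z_s .$$

Then $M\ge0$, and $M\in\mathcal C$ by Lemma 2.2. The first group of constraints is (2.1) at $x=w_kx_j$, divided by $w_kZ_s$. The inequality $M_{0j}+M_{j0}\ge2$ is the optimality condition for $\bar v$ in the direction $x_j-\bar v$. The constraint on $h_0$ is Assumption 2.1(c). So $(M,h)$ is feasible, and its objective value is $\varrho$.

Conversely, let $(M,h)$ be feasible. On the common links $0,\dots,n$ take $d_k=w_k$, $y^k=w_ke_k$ and $\bar y^k=w_ke_0$. The constraints give (iii) of Lemma 3.1. They also give (i) and (ii) at the vertices of $X_k$, and hence on all of $X_k$. The lemma provides games whose PA tends to the objective value. □

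## 4 The Price of Anarchy in Explicit Form

### 4.1 The Main Theorem

Put $\sigma=1+1/n$ and $\tau=1-1/n$. For $s\le1$ and $t\ge0$ define

$$L(s,t)=\ell(1-\tau s,\ 1+t/n),\qquad G(s,t)=\tfrac14(\eta-1/n)\,\ell(s,t)^2,$$

and let

$$\Phi_n(c,\eta,\delta)=\min_{s\le1,\ t\ge0}\left(\frac{L+\sqrt{L^2+4\sigma(G+\delta)}}{2\sigma}\right)^2 .\tag{4.1}$$

At the origin, $L=2$ and $G=0$. If $t>(n-1)s$, then $L\ge2-\tau s+t/n>2$, so such a point is worse than the origin. The minimum is therefore attained, and all minimizers lie in the compact triangle $0\le t\le(n-1)s$, $s\le1$. It follows that $\Phi_n$ is continuous. It is nondecreasing in each of its three arguments.

**Theorem 4.1.** *Let $n\ge2$, $c\ge1$, $1/n\le\eta\le1$ and $\delta\ge0$.*

(a) *Under Assumption 2.1, every equilibrium satisfies*

$$\sigma\varrho\le L(s,t)\sqrt\varrho+G(s,t)+\Delta\qquad\forall s\le1,\ t\ge0.\tag{4.2}$$

*Consequently $\varrho\le\Phi_n(c,\eta,\delta)$.*

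(b) *$\Phi_n(c,\eta,\delta)$ is the supremum of $\varrho$ over the link games with $2n+1$ links that satisfy Assumption 2.1.*

(c) *$\Phi_n(c,1/n,\delta)$ is the supremum of $\varrho$ over the common-link games with three links and equal demands that satisfy Assumption 2.1(a),(c).*

*If $\delta=0$, the games in* (b) *and* (c) *can be taken with all $\rho_k=0$.*

*Proof.* **Step 1: the upper bound.** Scale $A$ so that $Z_s=1$, and write $v^k$ for $v^{k*}$. Summing (2.1) at $x=\bar v^k$ gives

$$\|v\|_S^2+\sum_k\|v^k\|_S^2\le\bar v^\top Av+\sum_k(v^k)^\top A\bar v^k+\Delta.\tag{4.3}$$

Since $A\ge0$, the quantities $(1-s)\sum_{j\ne k}(v^k)^\top A\bar v^j$ and $t\sum_k(\bar v^k)^\top Av^k$ are nonnegative. Adding them turns the right side into

$$\bar v^\top Av+(1-s)v^\top A\bar v+\sum_k\big[s(v^k)^\top A\bar v^k+t(\bar v^k)^\top Av^k\big]+\Delta .$$

Substitute $v^k=v/n+u^k$ and $\bar v^k=\bar v/n+\bar u^k$. As $\sum_ku^k=\sum_k\bar u^k=0$, we obtain

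$$\sigma\varrho\le(1-\tau s)v^\top A\bar v+(1+t/n)\bar v^\top Av+\sum_k\big[s(u^k)^\top A\bar u^k+t(\bar u^k)^\top Au^k-\|u^k\|_S^2\big]+\Delta .$$

By Lemma 2.2(c), the first two terms add up to at most $L\sqrt\varrho$, and the $k$th bracket is at most

$$\ell(s,t)\|u^k\|_S\|\bar u^k\|_S-\|u^k\|_S^2\le\tfrac14\ell(s,t)^2\|\bar u^k\|_S^2 .$$

Since $\sum_k\|\bar u^k\|_S^2\le\eta-1/n$, inequality (4.2) follows. Using $\Delta\le\delta$ and solving for $\sqrt\varrho$ proves (a).

**Step 2: two extremal matrices.** Fix a minimizer $(s,t)$ of (4.1). Put $R=\sqrt{\Phi_n(c,\eta,\delta)}$, $p=1-\tau s$, $q=1+t/n$ and $\xi=\eta-1/n$. Define the following members of $\mathcal C$:

$$T=\Gamma(p,q;R/L)=\begin{pmatrix}R^2&P\\Q&1\end{pmatrix},\qquad U=\xi\,\Gamma(s,t;\tfrac12)=\begin{pmatrix}G&P'\\Q'&\xi\end{pmatrix}.$$

The inequality $\sigma R^2\le RL+G+\delta$ holds on the whole domain of (4.1), with equality at $(s,t)$. So $(s,t)$ minimizes $RL+G$ with $R$ held fixed. The partial derivatives of this function at $(s,t)$ are $P'-\tau P$ and $Q/n+Q'$. Therefore

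$$\tau P-P'\ge0,\qquad Q/n+Q'\ge0,\qquad(1-s)(\tau P-P')=t(Q/n+Q')=0.\tag{4.4}$$

The definition of $\Gamma$ gives $RL=pP+qQ$ and $2G=sP'+tQ'$. By (4.4),

$$RL+2G=P+Q-s(\tau P-P')+t(Q/n+Q')=Q+P/n+P'.$$

Combining this with $\sigma R^2=RL+G+\delta$ yields

$$\sigma R^2+G=Q+P/n+P'+\delta.\tag{4.5}$$

**Step 3: signs.** We claim that

$$P+Q\ge2,\qquad T/n+U\ge0,\qquad\tau T-U\ge0,\tag{4.6}$$

where the matrix inequalities are entrywise.

Since $0\le s\le1$ and $t\ge0$, we have $q\ge p$ and $L\ge p+q\ge\sigma$. Also $R\ge L/\sigma\ge1$. Hence $Q\ge P$, and $(P+Q)/2=R(p+q)/L$ lies in $[1,R]$. In particular $P+Q\ge2$, $Q\ge1$ and $P\le R\le R^2$.

If $t>s$, then $Q'=\frac\xi2\big(s+t+\kappa^2(t-s)\big)\ge0$, whereas (4.4) forces $Q'=-Q/n<0$. So $t\le s$, and this gives $P'\ge0$ and $P'\ge Q'$. By (4.4) we now have

$$P\ge0,\qquad Q'\le P'\le\tau P\le\tau Q .$$

Moreover $tQ'=-tQ/n\le0$, so $2G\le sP'\le\tau P\le\tau R^2$. Together with $Q/n+Q'\ge0$ and $0\le\xi\le\tau$, these inequalities cover all the entries in (4.6).

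**Step 4: the games.** Take links $(i,k)$ for $i=1,2$ and $k=1,\dots,n$. Player $k$ has unit demand and may use $(1,k)$ and $(2,k)$. Let

$$M=T\otimes\frac{ee^\top}{n^2}+U\otimes\frac1{n-1}\Big(I-\frac{ee^\top}n\Big),$$

which lies in $\mathcal C$ by Lemma 2.2(b). Its entry in position $((i,k),(j,l))$ is

$$\frac{(T/n+U)_{ij}}n\quad\text{if }k=l,\qquad\frac{(\tau T-U)_{ij}}{n(n-1)}\quad\text{if }k\ne l .$$

So $M\ge0$ by (4.6).

Let $y^k$ and $\bar y^k$ be the unit vectors of the links $(1,k)$ and $(2,k)$. Let $h$ equal $0$ on the links $(1,k)$ and $\delta/n$ on the links $(2,k)$. Take $r=e$ if $\delta>0$, and $r=0$ otherwise. By (4.5) and (4.6),

$$n(\bar y^k-y^k)^\top(My+M^\top y^k+r_kh)=Q-R^2+(P/n+P')-(R^2/n+G)+\delta=0,$$

$$n(y^k-\bar y^k)^\top(M+M^\top)\bar y=P+Q-2\ge0 .$$

Since $X_k$ is the segment from $y^k$ to $\bar y^k$, conditions (i) and (ii) of Lemma 3.1 hold. Furthermore,

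$$\bar y^\top M\bar y=1,\qquad\sum_kr_kh^\top\bar y^k=\delta,\qquad\sum_k(\bar y^k)^\top M\bar y^k=\eta,\qquad y^\top My=R^2 .$$

The lemma gives games with $\varrho\to\Phi_n(c,\eta,\delta)$ and with concentration tending to $\eta$. If $\eta>1/n$, run this construction with $\eta'<\eta$ in place of $\eta$, so that Assumption 2.1(b) holds for small $\varepsilon$. Letting $\eta'\uparrow\eta$ proves (b) in this case.

If $\eta=1/n$, then $U=0$. Take two common links with $M=T$, $y^k=e_1/n$, $\bar y^k=e_2/n$, $h=(0,\delta)^\top$ and the same $r$. The last three displays hold unchanged. In the games of Lemma 3.1 the optimum is split equally, so the concentration is exactly $1/n$. This proves (c). Adding links that no player may use, with an identity block in $M$ and zero entries in $h$, gives the remaining case of (b). □

**Corollary 4.2.**

(a) *For $\eta=1/n$,*

$$\Phi_n=\left(\frac{L_0+\sqrt{L_0^2+4\sigma\delta}}{2\sigma}\right)^2,\qquad L_0^2=\begin{cases}\sigma^2+\tau^2(c^2-1),&c^2\le2n/(n-1),\\4(1-c^{-2}),&c^2\ge2n/(n-1).\end{cases}$$

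(b) *For every $\eta$,*

$$\sup_{c\ge1}\Phi_n(c,\eta,\delta)=\left(\frac{n+\sqrt{n^2+n(n+1)\delta}}{n+1}\right)^2 .$$

*This is also the exact worst case over common-link games with premium at most $\delta$ and any nonnegative positive definite matrix.*

(c) *For symmetric matrices,*

$$\Phi_n(1,\eta,\delta)=\frac14\left(1+\sqrt{1+\frac{n\eta-1+4n\delta}{n+1}}\right)^2 .$$

(d) *If Assumption 2.1(a),(c) holds and $\bar v^k\le\bar\alpha\bar v$ for all $k$, where $1/n\le\bar\alpha\le1-2/c^2$, then $\varrho\le\Phi_n(c,1/n,\delta)$. This is best possible among common-link games with these properties.*

*Proof.* (a) Here $G=0$, so we minimize $L$. For $0\le s\le1$ it increases with $t$. It remains to minimize $(1+p)^2+\kappa^2(1-p)^2$ over $1/n\le p\le1$. The minimizer is $\max\{1/n,\,1-2/c^2\}$.

(b) The point $(0,0)$ gives the upper bound. For the lower bound, note that $L_0\to2$ as $c\to\infty$, and use monotonicity in $\eta$ and Theorem 4.1(c).

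(c) For $\kappa=0$ and $0\le s\le1$, both $L$ and $G$ are nondecreasing in $t$, so we may take $t=0$. The $s$-derivative of $RL+G$ is then $-\tau R+\xi s/2<0$. Hence $s=1$.

(d) Put $p=1-2/c^2$. In (4.3) we have $\sum_k(v^k)^\top A\bar v^k\le p\,v^\top A\bar v$ and $\sum_k\|v^k\|_S^2\ge\varrho/n$. Thus $\sigma\varrho\le\ell(p,1)\sqrt\varrho+\delta$, and $\ell(p,1)=L_0$ because $p\ge1/n$. The games of Theorem 4.1(c) satisfy $\bar v^k=\bar v/n\le\bar\alpha\bar v$, which gives sharpness. □

**Remark.** Inequality (4.2) implies (1.2) for all admissible $\bar\alpha,\underline\alpha$ and for either sign of $\Delta$. To see this, take $\eta=\bar\alpha$. Choose $(s,t)=(1,0)$ if $c\le2$, and $(s,t)=(0,0)$ otherwise. In both cases $L\le\tau c+2/n$ and $G\le\bar\alpha-1/n$. Hence

$$\varrho\le\bar\alpha+\tau c\sqrt\varrho+\Delta-\tfrac1n(\sqrt\varrho-1)^2,$$

and $\tau\le1-\underline\alpha$ because $\underline\alpha\le1/n$. For example, let $n=2$, $c^2=10$ and $\rho_k=0$. Then (1.3) lies between $3.42$ and $11.92$, depending on $\bar\alpha$ and $\underline\alpha$, whereas $\Phi_2\le16/9$.

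The premium cannot be replaced by an upper bound on the radii. In Theorem 4.1(c) the demands are fixed and the radii tend to zero, yet $\Phi_n(1,1/n,\delta)\to\infty$ as $\delta\to\infty$. □

### 4.2 Common Links and Small Asymmetry

For common-link games with unequal demands, $\Phi_n$ need not be sharp, and the exact value is (3.3). The next theorem gives the worst case over all demands to first order near symmetry.

**Theorem 4.3.** *Let $c<2$. Every common-link game that satisfies Assumption 2.1(a),(c) has*

$$\varrho\le\frac{3c^2}{4-c^2}+2\delta.\tag{4.7}$$

*Let $\varrho^*(c)$ be the supremum of $\varrho$ over such games with all $\rho_k=0$, taken over all $n$ and all demands. Then*

$$\lim_{c\downarrow1}\frac{\varrho^*(c)-1}{c^2-1}=\frac43 .$$

*Proof.* Scale so that $Z_s=1$, and apply the change of variables $x\mapsto S^{1/2}x$. Then $A=I+K$, $\|K\|\le\kappa$, $\|A\|\le c$ and $\|\bar v\|=1$. Put $u^k=v^{k*}-w_k\bar v$ and $u=\sum_ku^k$. Let $\delta_k\ge0$ be player $k$'s part of the premium. Inequality (2.1) at $x=w_k\bar v$ gives

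$$(1+w_k)\bar v^\top u^k+(1-w_k)(K\bar v)^\top u^k+(Au)^\top u^k+\|u^k\|^2\le\delta_k .$$

Multiply by $2/(1+w_k)$ and sum over $k$. With $\zeta=2K\bar v+Au$, the result is

$$2\bar v^\top u+2(K\bar v)^\top u+2\|u\|^2+\sum_k\frac2{1+w_k}\big(\|u^k\|^2-w_k\zeta^\top u^k\big)\le2\delta .$$

The $k$th term of the sum is at least $-\frac{w_k^2}{2(1+w_k)}\|\zeta\|^2\ge-\frac{w_k}4\|\zeta\|^2$. Since $\varrho-1=2\bar v^\top u+\|u\|^2$, we get

$$\begin{aligned}\varrho-1-2\delta&\le\tfrac14\|\zeta\|^2-2(K\bar v)^\top u-\|u\|^2\\&=\|K\bar v\|^2-(K\bar v)^\top A^\top u+\tfrac14\|Au\|^2-\|u\|^2\\&\le\kappa^2+\kappa c\|u\|-(1-c^2/4)\|u\|^2\ \le\ \frac{4\kappa^2}{4-c^2}.\end{aligned}$$

This is (4.7), and it shows that the upper limit is at most $4/3$.

For the lower limit, fix $\frac43<\beta<\frac32$ and $0<\gamma<\beta(\frac53-\beta)$, and let $\kappa>0$ be small. On three common links $0,1,2$, put $M_{ij}=z_i^\top Jz_j$, where

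$$z_0=(1,0)^\top,\qquad z_1=\big(1,-\tfrac{2\kappa}3\big)^\top,\qquad z_2=\big(1+\tfrac\gamma3,\tfrac\beta{3\kappa}\big)^\top .$$

Then $M\in\mathcal C$, and every entry is at least $1-5\beta/9-O(\kappa^2)>0$.

Player 1 has demand $w_1=1-3\kappa^2$ and uses link 1. The other players have equal demands totalling $3\kappa^2$ and use link 2. Call this profile $(y^k)$, and let $\bar y^k=w_ke_0$, $r=0$ and $h=0$. Conditions (ii) and (iii) of Lemma 3.1 hold because $z_0^\top z_j\ge1=\|z_0\|^2$. To check (i), compute

$$z:=w_1z_1+3\kappa^2z_2=\big(1+\gamma\kappa^2,\ (\beta-\tfrac23)\kappa+2\kappa^3\big)^\top,$$

$$Jz=\big(1+O(\kappa^2),\ (\beta-\tfrac53)\kappa+O(\kappa^3)\big)^\top,$$

$$g:=Jz+w_1J^\top z_1=\big(2+O(\kappa^2),\ (\beta-\tfrac43)\kappa+O(\kappa^3)\big)^\top .$$

The marginal cost of link $j$ for player 1 is $z_j^\top g$. It is smallest at $j=1$, since

$$(z_0-z_1)^\top g=\tfrac23(\beta-\tfrac43)\kappa^2+O(\kappa^4)>0,\qquad(z_2-z_0)^\top g=\tfrac13\big(2\gamma+\beta(\beta-\tfrac43)\big)+O(\kappa^2)>0 .$$

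For each other player, the marginal cost tends to $z_j^\top Jz$ as $n\to\infty$ with $\kappa$ fixed. This is strictly smallest at $j=2$, since

$$(z_0-z_2)^\top Jz=\tfrac13\big(\beta(\tfrac53-\beta)-\gamma\big)+O(\kappa^2)>0,\qquad(z_1-z_0)^\top Jz=\tfrac23(\tfrac53-\beta)\kappa^2+O(\kappa^4)>0 .$$

So (i) holds for large $n$, and Lemma 3.1 gives

$$\varrho^*(c)\ge\|z\|^2=1+\big(2\gamma+(\beta-\tfrac23)^2\big)\kappa^2+O(\kappa^4).$$

The coefficient of $\kappa^2$ tends to $4/3$ as $(\beta,\gamma)\to(\frac43,\frac49)$. □

**Remark.** With common links, a symmetric matrix and complete information, (4.7) gives $\varrho=1$, while (1.3) can be as large as $(3+\sqrt5)/2$. For small positive asymmetry, on the other hand, $\varrho^*(c)>c^2$. So the bound $c^2$, which holds for nonatomic players with costs $Av$ (see [13]), fails for atomic players even when they share all links. □

### 4.3 Affine Costs

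**Theorem 4.4.** *Let all $\rho_k=0$, and let the link costs be $Av+b$ with $b\ge0$, so that the total cost is $v^\top(Av+b)$. Over all such $n$-player games that satisfy Assumption 2.1(a), with arbitrary compact convex sets $X_k\subset R^m_+$, the supremum of the PA is*

$$\Psi=\sup_{B\ge0}\frac{\Phi_n(c,1,B)}{1+B}.$$

*Proof.* Scale so that $\|\bar v\|_S=1$. Put $x=\|v^*\|_S$, $B^*=b^\top v^*$ and $\bar B=b^\top\bar v$. Then $Z_u=x^2+B^*$ and $Z_s=1+\bar B$.

The derivation of (4.2) uses neither the optimality of $(\bar v^k)$ nor the form of the convex functions $\phi_k$. Applying it with $\phi_k(v^k)=b^\top v^k$ and $\eta=1$ gives

$$\sigma x^2\le Lx+G+\bar B-B^*\qquad\forall s\le1,\ t\ge0 .$$

Let $B=\sigma x^2-\inf_{s,t}(Lx+G)$, so that $0\le B^*\le\bar B-B$. Note that $\Psi\ge1$.

If $B\ge0$, then $x^2\le\Phi_n(c,1,B)$. Hence $Z_u\le\Psi(1+B)+\bar B-B\le\Psi Z_s$.

If $B<0$, then $x\le R:=\sqrt{\Phi_n(c,1,0)}$. Take a minimizer $(s,t)$ of (4.1) for $\delta=0$. By (4.6), $G\le\tau R^2$, so $LR=\sigma R^2-G\ge2R^2/n$. Thus $Lx-x^2/n$ is nondecreasing on $[0,R]$, and

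$$Z_u\le Lx-x^2/n+G+\bar B\le R^2+\bar B\le\Psi Z_s .$$

For the lower bound, take the data $M,h,y,\bar y$ on $2n$ links from Step 4, with $\eta=1$ and $\delta=B$. Set $A=M+\varepsilon I$ and $b=h$. The profile $(y^k)$ satisfies the equilibrium inequalities up to $O(\varepsilon)$, so (3.2) holds as before. Therefore $\liminf Z_u\ge\Phi_n(c,1,B)$, while $Z_s\le1+B+n\varepsilon$. □

**Remark.** For $c=1$, the relation $x^2=\Phi_n(1,1,B)$ reads $1+B=\sigma(x^2-x)+(3n+1)/(4n)$. Maximizing $x^2/(1+B)$ gives $\Psi=(3n+1)/(2n+2)$. The separable bound of [1] is thus the exact value for the larger class of nonnegative symmetric positive definite matrices. □

## 5 Conclusions

For nonnegative positive definite cost matrices, the bound of [5] can be replaced by $\Phi_n$. This function does not involve the equilibrium, stays bounded as the asymmetry grows, and is exact over link games. When all links are common, it is exact for equal demands, and the program (3.3) gives the exact value for arbitrary demands. We have not found a closed form for (3.3) in general.
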